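# Confidence Radii Without Fully Sampled References: A Chebyshev–Markov Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoppe, Mayrink Verdun, Laus, Krahmer and Rauhut calibrate pixelwise confidence radii for debiased estimators by applying Chebyshev's inequality to errors computed from ground truth images. They ask how sharp such radii are for a given amount of data, and what higher moments would gain. We answer both questions for Fourier imaging without ground truth, where each of $l$ calibration scans reveals at most a fraction $1/K$ of its Fourier coefficients as references. We construct radii that are valid in finite samples for every estimator and signal distribution, and prove matching lower bounds against all adaptive acquisition strategies. The optimal radius is a staircase in $\log l/\log K$. For $p\ge2$ and $K^p\ll l\ll K^{p+1}$, it equals the Chebyshev–Markov bound determined by $p$ moments, including the constant. In particular, Chebyshev's radius cannot be improved for $K^2\ll l\ll K^4$, even if the remainder is exactly Gaussian. For larger $l$, the optimal excess over the Gaussian radius has order $\sqrt{\log K/\log l}$.

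## 1 Introduction

Debiasing [2, 3, 4] splits the error of a high-dimensional estimator into a Gaussian term and a remainder. Hoppe et al. [1] showed that the remainder matters at the dimensions of magnetic resonance imaging (MRI). They estimate the mean and variance of its modulus from $l$ signals and apply an empirical Chebyshev inequality [5]. The resulting radii are valid for any estimator, including neural networks. They also give a much smaller radius under the assumption that the remainder is Gaussian. They leave open the sharpness of the radii for a given amount of data, and the benefit of higher moments.

Both questions depend on what the data contain. If the ground truth signals are available, as in [1], then an empirical quantile of the errors is valid and approaches the oracle radius [6]. The demanding requirement is the ground truth itself. In MRI it means fully sampled scans, which motion or scan time may rule out.

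We determine how far this requirement can be relaxed. Each calibration scan of an $N$-pixel image may reveal $k$ Fourier coefficients in addition to its usual measurements, and we write $K=N/k$. The error at a pixel is then never observed. Valid calibration is still possible, and moment inequalities turn out to be optimal among all methods.

**Theorem 1 (Informal Version).** *Suppose that the remainder is Gaussian white noise on the unmeasured frequencies, with variance one per pixel. Among procedures with coverage $1-\alpha>1/2$ for every signal distribution, the smallest radius for one pixel of the remainder is as follows.*

| Number of scans | Optimal radius |
|---|---|
| $l\ll K$ | infinite |
| $K\ll l\ll K^2$ | of order $(K^2/l)^{1/4}$ |
| $K^2\ll l\ll K^4$ | $\alpha^{-1/2}$ (Chebyshev) |
| $K^4\ll l\ll K^6$ | $\big(1+\sqrt{(1-\alpha)/\alpha}\big)^{1/2}$ (Cantelli) |
| $K^{2d}\ll l\ll K^{2d+2}$ | the best bound implied by $2d$ moments |
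| $l\ge K^C$ | $\sqrt{\log(1/\alpha)}+\Theta\big(\sqrt{\log K/\log l}\big)$ |

**Contributions.**

1. We give **non-asymptotic confidence radii that use no fully sampled signal**. Their validity needs no assumption on the estimator or the signal distribution (Theorem 2).
2. We show that these radii are **optimal with the exact constant**, for every sub-Gaussian error law with a density. A lower bound with $2\alpha$ in place of $\alpha$ holds for every estimator (Theorem 3).
3. For Gaussian remainders we determine **every regime in the table** (Theorem 4). This quantifies the cost of certifying a Gaussian radius from data.

## 2 Background and Problem Formulation

Let $U\in\mathbb C^{N\times N}$ be unitary with $|U_{\omega j}|=N^{-1/2}$, for example a discrete Fourier transform. Let $A=\sqrt N\,U_\Omega$ consist of the rescaled rows in a fixed set $\Omega$ of size $m$, and put $n=N-m$. We observe $b=Ax+\varepsilon$, where $x\sim\mathbb Q$ and $\varepsilon\sim\mathcal{CN}(0,\sigma^2I)$ are independent. For a fixed estimator $\hat x=\hat X(b)$ and a correction matrix $M$, the debiased estimator $\hat x^u=\hat x+\frac1mMA^*(b-A\hat x)$ satisfies

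$$\hat x^u-x=W+R,\qquad W=\tfrac1mMA^*\varepsilon,\qquad R=\big(\tfrac1mMA^*A-I\big)(x-\hat x).$$

The quantity to be calibrated is denoted by $Z$. It is either the total error $\hat x^u-x$ with any $M$, or the remainder $R$ with $M=I$, the choice in the experiments of [1]. In both cases:

- $(UZ)_\omega$ can be computed from $b$ and $(Ux)_\omega$.
- For $\xi\in\ker A$, replacing $x$ by $x-\xi$ leaves $b$ unchanged and replaces $Z$ by $Z+\xi$.

**Procedures.** Consider $l$ independent scans $(x^{(i)},b^{(i)})$. A procedure knows $A,M,\sigma,\hat X$ and sees every $b^{(i)}$. It may query at most $k$ values $(Ux^{(i)})_\omega$ per scan. Queries may be randomized and may depend on all earlier answers. For a given pixel $j$, it returns $\hat r_j\in[0,\infty]$. It is *valid* if a new scan satisfies

$$\mathbb P\big(|Z^{(l+1)}_j|\le\hat r_j\big)\ge1-\alpha\qquad\text{for every }\mathbb Q.$$

The setting of [1] is $k=N$.

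**Asymptotics.** We fix $\alpha\in(0,1)$ and $c_0\in(0,1)$ and let $l\to\infty$. All other objects may vary with $l$, subject to

$$n\ge c_0N,\qquad k\le(1-c_0)n,\qquad k/\log^2l\to\infty. \tag{1}$$

We write $u\ll u'$ for $u/u'\to0$. A radius $r$ is *attainable* if valid procedures exist with $\mathbb P(\hat r_j\le r)\to1$. The *optimal radius* is $r^*$ if every constant $r>r^*$ is attainable and no $r<r^*$ is.

**Moment radii.** Let $D_r=\{y\in\mathbb C:|y|\le r\}$. For laws $\nu,\mu$ on $\mathbb C$, set

$$\rho(\nu,\alpha)=\min\{r\ge0:\nu(D_r)\ge1-\alpha\},\qquad \rho_p(\mu,\alpha)=\sup_\nu\rho(\nu,\alpha).$$

The supremum runs over all $\nu$ that agree with $\mu$ on polynomials in $y,\bar y$ of degree at most $p$. Thus the *Chebyshev–Markov radius* $\rho_p$ is the best radius implied by $p$ moments. It is monotone in $\alpha$, so it equals its left limit $\rho_p(\mu,\alpha-)$ for all but countably many $\alpha$.

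**Textured signals.** Write $\mathsf G=\mathcal{CN}(0,1)$. Let $\Gamma_\omega\sim\mathsf G$ for $\omega\notin\Omega$ and $Y\sim\mu$ be independent, and let $\Gamma_{\rm av}$ be the average of the $\Gamma_\omega$. Define $\xi\in\ker A$ by

$$\zeta_\omega=\Gamma_\omega-\Gamma_{\rm av}+\frac{Y}{\sqrt n},\qquad (U\xi)_\omega=\frac N{\sqrt n}\,U_{\omega j}\zeta_\omega\qquad(\omega\notin\Omega).$$

Then $\xi_j=Y$. If $\mu=\mathsf G$, then $\xi$ is white noise on $\ker A$ and every pixel has law $\mathsf G$.

Given any independent base signal $x^\circ$, with error $Z^\circ$, let $\mathbb Q_\mu$ be the law of $x^\circ-\xi$. Under $\mathbb Q_\mu$ we have $Z_j=Z_j^\circ+Y$. We speak of a *pure texture* if $Z^\circ=0$. An example is $Z=R$ with $x^\circ$ deterministic and $\hat X\equiv x^\circ$. For $\mu=\mathsf G$, this remainder is Gaussian and independent of $W$, the most favorable case for [1, Theorem 3].

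**Related Works.** *Calibration in imaging.* The distribution-free pixelwise methods of [1, 7, 8] use reference images. The closest works without references are [9, 10], which calibrate a global squared-error score through Stein's unbiased risk estimate. The first assumes a full-rank operator and gives approximate coverage. The second estimates a score on the measured part of the error. Neither gives pixelwise guarantees on $\ker A$ or lower bounds on radii.

*Estimation from erased coordinates.* Our product estimator uses Horvitz–Thompson weights [11], as does the unbiased estimator in lossy population recovery [12, 13]. Our norm is a Gaussian maximum mean discrepancy [14]. Optimizing over a confidence set of latent laws is the localization idea used in [15]. We add a data-driven truncation that makes these tools valid for arbitrary unbounded errors.

*Moments and deconvolution.* The duality behind $\rho_p$ is classical [16, 17]. It is also known that moments govern estimation under strong Gaussian noise [18, 19], and that Gaussian deconvolution has logarithmic rates [20]. Lemma 4 below is a standard calculation of this kind. The texture adapts the hidden-direction construction of [21].

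## 3 Data-Driven Confidence Radii from Partial References

For each scan, put $z_\omega=\overline{U_{\omega j}}(UZ)_\omega$. Then

$$Z_j=\sum_\omega z_\omega,\qquad \|z\|_2^2=\|Z\|_2^2/N,$$

and a query at $\omega$ reveals $z_\omega$. We estimate the characteristic function of this sum from a random subset of its terms. Write $\langle t,y\rangle=\operatorname{Re}(\bar ty)$, $\varphi_\nu(t)=\int e^{\mathrm i\langle t,y\rangle}d\nu(y)$, and

$$\|f\|_L^2=\frac L{4\pi}\int_{\mathbb C}|f(t)|^2e^{-L|t|^2/4}\,dt .$$

**Algorithm 1 (Estimation of the Radius).** *Input:* levels $0<\eta<\alpha$. Put $q=1/(2K)$.

1. For each scan, draw a set $T$ containing each frequency independently with probability $q$. If $|T|>k$, call the scan *void*. Otherwise query $T$ and compute $V=q^{-1}\sum_{\omega\in T}|z_\omega|^2$.
2. Let $v$ be the maximum of $1$ and the values $V$ of the non-void scans among the first $\lfloor l/2\rfloor$. Call a later scan *accepted* if it is not void and $V\le v$.
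3. Let $\hat\varphi$ be the average, over the last $\lceil l/2\rceil$ scans, of
$$\Phi(t)=\mathbb 1_{\rm accepted}\prod_{\omega\in T}\Big(1+\frac{e^{\mathrm i\langle t,z_\omega\rangle}-1}{q}\Big).$$
4. Set
$$L=64Kv,\qquad \delta^2=\frac{56}{l\eta},\qquad \alpha'=\alpha-\eta-\frac{12K}{l\eta}.$$
Let $\mathcal P$ be the set of laws $\nu$ with $\|\hat\varphi-\varphi_\nu\|_L<\delta$.

*Output:* $\hat r_j=\infty$ if $\alpha'\le0$. Otherwise, $\hat r_j=\sup_{\nu\in\mathcal P}\rho(\nu,\alpha')$, with $\sup\emptyset=0$.

The same queries serve all pixels.

**Theorem 2.** *Let $l\ge2$ and $6\log l\le k\le N$. For every $\hat X$ and $\mathbb Q$, with probability at least $1-\eta$ over the calibration data,*

$$\mathbb P\big(|Z_j^{(l+1)}|>\hat r_j\ \big|\ \text{calibration data}\big)\le\alpha-\eta .$$

*In particular, Algorithm 1 is valid.*

To bound the size of the radius, we assume that the error has bounded energy and no dominant frequency. That is, for a constant $B$,

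$$\mathbb P\Big(\|Z\|_2^2\le BN\ \text{ and }\ \|UZ\|_\infty^2\le\frac k{2\log l}\Big)\ge1-l^{-2}. \tag{2}$$

**Theorem 3.** *Assume (1) and $K\to\infty$. Fix an integer $p\ge2$ and a law $\mu$ that has a density and satisfies $\int e^{c|y|^2}d\mu<\infty$ for some $c>0$.*

*(a) Let $l\gg K^p$. Suppose that (2) holds, that $Z_j$ converges in distribution to $\mu$, and that $\mathbb E|Z_j|^{p+2}$ is bounded. Then Algorithm 1 with $\eta=(K^p/l)^{1/2}$ attains every $r>\rho_p(\mu,\alpha-)$.*

*(b) Let $l\ll K^{p+1}$. If $Z_j^\circ\to0$ in probability, then no $r<\rho_p(\mu,\alpha)$ is attainable under $\mathbb Q_\mu$.*

*(c) Let $l\ll K^{p+1}$ and $\alpha<1/2$, and let $\mu$ be invariant under $y\mapsto-y$. For every estimator and every base signal, no $r<\rho_p(\mu,2\alpha)$ is attainable under $\mathbb Q_\mu$.*

*In particular, for a pure texture and $K^p\ll l\ll K^{p+1}$, the optimal radius is $\rho_p(\mu,\alpha)$ at every continuity point $\alpha$.*

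The reason for the thresholds is that $k$ Fourier coefficients of the texture reveal its $j$th pixel only through Gaussian noise with variance of order $K$. Learning a moment of degree $p$ then takes about $K^p$ scans. Until the next moment can be learned, a valid procedure must cover every law that shares the lower ones. The proofs are in Appendix B.

## 4 Confidence Radii for Gaussian Remainders

For Gaussian errors, rotation invariance merges the steps in pairs. We can also treat both ends of the staircase. Let $r_\alpha=\sqrt{\log(1/\alpha)}$ be the oracle radius, and put $\Delta=\sqrt{\log K/\log l}$.

**Theorem 4.** *Assume (1), and consider a pure texture with $\mu=\mathsf G$.*

*(i) Every valid procedure satisfies $\mathbb P(\hat r_j=\infty)\ge1-\alpha-lk/n$. This part holds for every estimator and signal distribution.*

*(ii) Let $K\ll l\ll K^2$. A sequence of radii $r$ is attainable if $r\gg(K^2/l)^{1/4}$, and is not attainable if $r\ll(K^2/l)^{1/4}$.*

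*(iii) Let $d\ge1$ be fixed and $K^{2d}\ll l\ll K^{2d+2}$. The optimal radius is $\rho_{2d}(\mathsf G,\alpha)$ at every continuity point $\alpha$. Moreover,*

$$\rho_2(\mathsf G,\alpha)=\frac1{\sqrt\alpha},\qquad \rho_4(\mathsf G,\alpha)=\Big(1+\sqrt{\tfrac{1-\alpha}\alpha}\Big)^{1/2}\quad(\alpha<\tfrac12).$$

*(iv) There are $c,C>0$, depending only on $\alpha$ and $c_0$, such that the following holds for all large $l$ with $l\ge K^C$. Algorithm 1 with $\eta=l^{-1/2}$ satisfies*

$$\mathbb P(\hat r_j>r_\alpha+C\Delta)\le2l^{-1/2},$$

*whereas every valid procedure satisfies*

$$\mathbb P(\hat r_j>r_\alpha+c\Delta)\ge c\Delta .$$

*The last probability is at least $1-\eta-l^{-1/2}$ for any procedure that, for every $\mathbb Q$, has conditional coverage at least $1-\alpha$ with probability at least $1-\eta$.*

Part (iv) allows $K$ to stay bounded. Even if each scan reveals 99% of the missing frequencies, the excess decays only like $1/\sqrt{\log l}$.

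## 5 Numerical Comparison

For a standard complex Gaussian remainder and full references, the remainder radius in [1, Theorem 2] tends to $\sqrt\pi/2+\sqrt{(1-\pi/4)/\alpha}$. Here $\alpha$ is the error level assigned to the remainder. The table evaluates this expression and those of Theorem 4.

| | $\alpha=0.1$ | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|---|
| Optimum for $K^2\ll l\ll K^4$ | 3.16 | 4.47 | 10.00 |
| Radius of [1], full references | 2.35 | 2.96 | 5.52 |
| Optimum for $K^4\ll l\ll K^6$ | 2.00 | 2.31 | 3.31 |
| Oracle radius $r_\alpha$ | 1.52 | 1.73 | 2.15 |

At these levels and as $K\to\infty$, no valid procedure matches the radius of [1] with $l\ll K^4$ partial references. With $l\gg K^4$, Algorithm 1 improves on it.

## 6 Final Remarks

Distribution-free pixelwise calibration does not require ground truth images. With partial references, the amount of data determines how many moments can be used, and the corresponding moment inequality is optimal.

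Our results have three limitations. First, the exact constants and the lower bound in Theorem 4(iv) concern errors dominated by the unmeasured frequencies. For general errors we have the weaker Theorem 3(c). Second, the last step of Algorithm 1 optimizes over measures, and we do not analyze its computational cost. Third, we require coverage at each pixel, as in [1, Theorem 2]. Coverage averaged over pixels is a weaker requirement, and its optimal radii remain open.

## References

[1] F. Hoppe, C. Mayrink Verdun, H. Laus, F. Krahmer, H. Rauhut. Non-asymptotic uncertainty quantification in high-dimensional learning. arXiv:2407.13666, 2024.

[2] C.-H. Zhang, S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 2014.

[3] S. van de Geer, P. Bühlmann, Y. Ritov, R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 2014.

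[4] A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15, 2014.

[5] J. Saw, M. Yang, T. Mo. Chebyshev inequality with estimated mean and variance. *Amer. Statist.* 38, 1984.

[6] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.

[7] A. Angelopoulos et al. Image-to-image regression with distribution-free uncertainty quantification and applications in imaging. *ICML*, 2022.

[8] I. Giannakopoulos et al. Pixelwise uncertainty quantification of accelerated MRI reconstruction. arXiv:2601.13236, 2026.

[9] J. Everink, B. Tamo Amougou, M. Pereyra. Self-supervised conformal prediction for uncertainty quantification in imaging problems. arXiv:2502.05127, 2025.

[10] H. Aldridge, T. Liaudat, M. Pereyra, J. McEwen. Self-supervised conformal prediction with equivariant bootstrapping for image uncertainty quantification. arXiv:2605.18655, 2026.

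[11] D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA* 47, 1952.

[12] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. *ITCS*, 2012.

[13] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.

[14] A. Gretton et al. A kernel two-sample test. *JMLR* 13, 2012.

[15] N. Ignatiadis, S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. *JASA* 117, 2022.

[16] K. Isii. On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.* 14, 1962.

[17] S. Karlin, W. Studden. *Tchebycheff Systems.* Interscience, 1966.

[18] A. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2, 2019.

[19] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

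[20] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1991.

[21] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[22] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM* 3, 1957.

[23] W. Feller. *An Introduction to Probability Theory and Its Applications,* Vol. II, 2nd ed. Wiley, 1971.

## Appendix A: Further Discussion of the Main Results

**Other centers.** The proof of Theorem 3(c) conditions on everything except the variable $Y$ of the new scan. The bound therefore holds for every disc whose center and radius are computed from the calibration data and $b^{(l+1)}$. Retraining the estimator on the references does not avoid it.

**Noisy references.** The proof of Theorem 2 applies to any i.i.d. vectors $z^{(i)}$. Suppose that the references carry independent symmetric noise, with the same unknown law in each scan. The algorithm then calibrates $Z_j+H$, where $H$ is symmetric and independent of $Z_j$. Since $\mathbb P(|Z_j|>r)\le2\,\mathbb P(|Z_j+H|>r)$, running it at level $\alpha/2$ gives a valid radius.

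**The budget per scan.** The same total of $lk$ coefficients would buy $l/K$ fully sampled scans. Their empirical quantile approaches the oracle radius as soon as $l\gg K$. The staircase is thus caused by the limit on each scan.

## Appendix B: Proofs

We use Richter's theorem [22]: given a probability law and finitely many integrable functions, some finitely supported probability law has the same integrals. The constants $c,C$ may change from line to line.

### B.1 Proof of Theorem 2

Under weak convergence of $\nu$, the norm in Step 4 is continuous and $\rho(\nu,\alpha')$ is lower semicontinuous. The supremum can thus be restricted to a countable dense family, so $\hat r_j$ is measurable. Assume $\alpha'>0$, since the claim is trivial otherwise.

**Truncation.** Condition on the first $\lfloor l/2\rfloor$ scans, which fixes $v$. For a fresh scan, let $\pi(z)$ be the conditional probability of not being accepted given $z$, and let $\bar\pi$ be its mean over $z$. By Chernoff's bound, a scan is void with probability at most $e^{-k/6}\le1/l$. By exchangeability, its $V$ exceeds all earlier ones with probability at most $1/(\lfloor l/2\rfloor+1)$. Averaging over the first half gives

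$$\mathbb E\bar\pi\le3/l. \tag{3}$$

Let $z'_\omega=z_\omega\mathbb 1\{|z_\omega|^2\le qv\}$, and let $\nu'$ be the law of $S'=\sum_\omega z'_\omega$. A scan is not accepted if $T$ contains a coordinate where $z'$ and $z$ differ. So $z'\ne z$ implies $\pi(z)\ge q$, and

$$\mathbb P(S'\ne Z_j)\le\bar\pi/q. \tag{4}$$

**Bias and variance.** Fix $t$ and put $u=|t|^2v/q$. Let $\Phi'$ be the product in Step 3, formed from $z'$ and without the indicator. Then $\Phi=\mathbb 1_{\rm accepted}\Phi'$. We have

$$\Big|1+\frac{e^{\mathrm i\theta}-1}q\Big|^2=1+\frac{1-q}{q^2}\,|e^{\mathrm i\theta}-1|^2\le1+\frac{\theta^2}{q^2}.$$

Together with the independence of the inclusions in $T$, this gives

$$|\Phi|^2\le e^{u},\qquad \mathbb E[\Phi'\mid z]=e^{\mathrm i\langle t,S'\rangle},\qquad \mathbb E[|\Phi'|^2\mid z]\le e^{|t|^2\|z'\|_2^2/q}.$$

We claim that, for every $z$,

$$\big|\mathbb E[\Phi\mid z]-e^{\mathrm i\langle t,S'\rangle}\big|\le2\sqrt{\pi(z)}\,e^{2u}. \tag{5}$$

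If $\|z'\|_2^2\le4v$, this follows from Cauchy–Schwarz applied to $\mathbb 1_{\text{not accepted}}\Phi'$.

If $\|z'\|_2^2>4v$, consider $q^{-1}\sum_{\omega\in T}|z'_\omega|^2$. It has mean $\|z'\|_2^2$ and variance at most $v\|z'\|_2^2$. Acceptance forces it below a quarter of its mean, which has probability at most $4/9$ by Chebyshev's inequality. Hence $\pi(z)\ge5/9$. The left side of (5) is at most $1+\frac49e^{u/2}$, and $13/9<2\sqrt{5/9}$. This proves (5).

By (5) and Jensen's inequality, $\hat\varphi(t)$ has squared bias at most $4\bar\pi e^{4u}$ as an estimator of $\varphi_{\nu'}(t)$. Its variance is at most $2e^u/l$. Since $4u=L|t|^2/8$, integration bounds the conditional mean of $\|\hat\varphi-\varphi_{\nu'}\|_L^2$ by $2(4\bar\pi+2/l)$. By (3), the unconditional mean is at most $28/l$.

**Conclusion.** Two applications of Markov's inequality show that, with probability at least $1-\eta$,

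$$\nu'\in\mathcal P\qquad\text{and}\qquad\bar\pi/q\le12K/(l\eta). \tag{6}$$

On this event $\hat r_j\ge\rho(\nu',\alpha')$. By (4), the conditional miscoverage is at most $\alpha'+12K/(l\eta)=\alpha-\eta$. ∎

### B.2 Proof of Theorem 3

Write $w(y)=e^{-|y|^2/L}$. For any two laws,

$$\|\varphi_\nu-\varphi_\mu\|_L^2=\iint e^{-|y-y'|^2/L}\,d(\nu-\mu)^{\otimes2}=\sum_{a,a'\ge0}\frac{\big|\int y^a\bar y^{a'}w\,d(\nu-\mu)\big|^2}{a!\,a'!\,L^{a+a'}}. \tag{7}$$

The first equality is a Gaussian integral. The second follows by expanding $e^{(y\bar y'+\bar yy')/L}$.

**Lemma 1.** *Assume (2), $l\ge3$ and $k\ge6\log l$. Let $\mu_l$ be the law of $Z_j$. With probability at least $1-\eta-1/l$,*

$$64K\le L\le128(B+1)K,\qquad \|\varphi_\nu-\varphi_{\mu_l}\|_L\le3\delta\quad\text{for all }\nu\in\mathcal P.$$

*Under (1) and $l\ge K$, a pure texture with sub-Gaussian $\mu$ satisfies (2) with $B=3$ for large $l$.*

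*Proof.* On the event in (2), $|z_\omega|^2/q\le1/\log l$ for all $\omega$. Define $V$ by the formula of Step 1 also for void scans. Since $e^s-1\le2s$ on $[0,1]$, on that event

$$\mathbb E[e^{V\log l}\mid z]\le\exp(2\|z\|_2^2\log l)\le l^{2B}.$$

Thus $\mathbb P(V>2B+2)\le2l^{-2}$, and $v\le2B+2$ with probability at least $1-1/l$.

On the event in (2) we also have $z'=z$. Hence $|\varphi_{\nu'}-\varphi_{\mu_l}|\le2l^{-2}\le\delta$. The norm bound follows from (6) and the triangle inequality.

For a pure texture, $\|Z\|_2^2/N\le(\|\Gamma\|_2^2+|Y|^2)/n\le3$ except with probability $Ce^{-cn}=o(l^{-2})$. The $\zeta_\omega$ are uniformly sub-Gaussian, so $\|UZ\|_\infty^2\le C\log(Nl)$ except with probability $o(l^{-2})$. Finally, $N\le lk$ and (1) give $\log(Nl)\log l=o(k)$. ∎

The next lemma is the classical moment duality [16], with a proof for our case.

**Lemma 2.** *Let $\mu$ be as in Theorem 3 and $r>\rho_p(\mu,\beta)$. There is a real polynomial $P$ on $\mathbb C=\mathbb R^2$ of degree at most $p$ with $P\le\mathbb 1_{D_r}$ and $\int P\,d\mu\ge1-\beta$.*

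*Proof.* Let $\Psi$ list the nonconstant real monomials of degree at most $p$. The point $s_0=\int\Psi\,d\mu$ is interior to the convex hull of $\Psi(\mathbb C)$. Otherwise a separating hyperplane would give a nonconstant nonnegative polynomial with $\mu$-mean zero, which is impossible because $\mu$ has a density.

On this hull, let $F(s)$ be the infimum of $\nu(D_r)$ over finitely supported laws with $\int\Psi\,d\nu=s$. Then $F$ is convex and $F(s_0)\ge1-\beta$. Take a subgradient $g$ at $s_0$ and put

$$P(y)=F(s_0)+g\cdot(\Psi(y)-s_0).$$

Then $\int P\,d\mu=F(s_0)$ and $P(y)\le F(\Psi(y))\le\mathbb 1_{D_r}(y)$. ∎

*Proof of Theorem 3(a).* Choose $\beta<\alpha$ with $r>\rho_p(\mu,\beta)$, and take $P$ from Lemma 2. Since $0<w\le1$, also $Pw\le\mathbb 1_{D_r}$. On the event of Lemma 1, identity (7) and $1-w\le|y|^2/L$ give, for all $\nu\in\mathcal P$,

$$\nu(D_r)\ge\int Pw\,d\nu\ge\int P\,d\mu_l-\frac1L\int|P(y)||y|^2d\mu_l-C_P\,\delta L^{p/2}.$$

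The first term tends to $\int P\,d\mu$ by uniform integrability. The second is $O(1/K)$ and the third is $O(\sqrt\eta)$. Since $\alpha'\to\alpha>\beta$, eventually $\nu(D_r)\ge1-\alpha'$ for all $\nu\in\mathcal P$. Hence $\hat r_j\le r$ with probability tending to one. ∎

For the lower bounds put $\kappa=k/n$, so that $1/K\le\kappa\le1/(c_0K)$. Let $\mu^\kappa$ be the law of $\sqrt\kappa\,Y+\sqrt{1-\kappa}\,G$, where $Y\sim\mu$ and $G\sim\mathsf G$ are independent.

**Lemma 3.** *For every procedure, the laws of its observations under $\mathbb Q_\mu$ and $\mathbb Q_\nu$ have total variation distance at most $\sqrt{l\,\mathrm{KL}(\nu^\kappa\|\mu^\kappa)/2}$.*

*Proof.* Condition on the base signals, the measurement noise and the randomness of the procedure. These are independent of the textures and determine all $b^{(i)}$. A query in $\Omega$ then reveals nothing, and a query at $\omega\notin\Omega$ reveals $\zeta_\omega$.

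The vectors $\zeta^{(i)}$ are independent, and each has exchangeable coordinates. Given the earlier answers, the law of a new coordinate therefore depends only on the values revealed in that scan, and not on their positions. Label the frequencies outside $\Omega$ by $1,\dots,n$. By induction, the law of the observations is unchanged if the $a$th new query outside $\Omega$ in scan $i$ is answered with $\zeta^{(i)}_a$. It suffices to compare the laws of $(\zeta_1,\dots,\zeta_k)$ over the $l$ scans.

Subtracting the average of these $k$ numbers leaves a Gaussian vector whose law does not depend on $\mu$. This vector is independent of

$$\frac1{\sqrt k}\sum_{a\le k}\zeta_a=\sqrt\kappa\,Y+\sqrt k\Big(\frac1k\sum_{a\le k}\Gamma_a-\Gamma_{\rm av}\Big),$$

which has law $\mu^\kappa$. Pinsker's inequality completes the proof. ∎

**Lemma 4.** *If two fixed sub-Gaussian laws $\mu,\nu$ have the same moments up to degree $p\ge1$, then $\mathrm{KL}(\nu^\kappa\|\mu^\kappa)=O(\kappa^{p+1})$ as $\kappa\to0$.*

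*Proof.* Translate both laws to mean zero and put $\epsilon^2=\kappa/(1-\kappa)$. After rescaling, we compare laws of $\epsilon Y+G$. The density with respect to $\mathsf G$ is

$$f_\mu(s)=\int e^{2\epsilon\langle s,y\rangle-\epsilon^2|y|^2}d\mu(y).$$

By Jensen's inequality, $f_\mu\ge1/2$ for small $\epsilon$. Thus

$$\mathrm{KL}\le\chi^2\le2\int(f_\nu-f_\mu)^2d\mathsf G=2\iint e^{2\epsilon^2\langle y,y'\rangle}d(\nu-\mu)^{\otimes2}.$$

The Taylor terms of order at most $p$ integrate to zero. The rest is bounded by $(2\epsilon^2|y||y'|)^{p+1}e^{\epsilon^2(|y|^2+|y'|^2)}$, whose integral is $O(\epsilon^{2p+2})$. ∎

*Proof of Theorem 3(b).* There are $r'>r$ and a law $\nu$ matching $p$ moments of $\mu$ with $\beta=\nu(D_{r'}^c)>\alpha$. By Richter's theorem we may take $\nu$ finitely supported. Validity under $\mathbb Q_\nu$ gives

$$\alpha\ge\beta\;\mathbb P_\nu(\hat r_j\le r)\;\mathbb P(|Z_j^\circ|\le r'-r).$$

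Since $l\kappa^{p+1}\to0$, Lemmas 3 and 4 yield $\limsup\mathbb P_\mu(\hat r_j\le r)\le\alpha/\beta<1$. ∎

*Proof of Theorem 3(c).* Choose a finitely supported $\nu$ matching $p$ moments of $\mu$ with $\nu(D_r^c)=2\beta>2\alpha$. Symmetrizing $\nu$ preserves these properties. If $|y|>r$, then for every $s\in\mathbb C$ at least one of $s+y$ and $s-y$ lies outside $D_r$. So $\mathbb P(|s+Y|>r)\ge\beta$ for all $s$ when $Y\sim\nu$. Conditioning on everything except the new $Y$ gives $\alpha\ge\beta\,\mathbb P_\nu(\hat r_j\le r)$. Conclude as in (b). ∎

The last assertion of Theorem 3 follows from (a), (b) and Lemma 1.

### B.3 Proof of Theorem 4

*Proof of (i).* Given $\mathbb Q$, form an alternative by subtracting $sU^*e_\omega$ from the signal, where $\omega$ is uniform outside $\Omega$ and independent between scans. Run the procedure on both versions with the same randomness. The runs agree unless the original run queries a planted frequency, which has probability at most $lk/n$. Validity under the alternative implies

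$$1-\alpha\le\mathbb P_{\mathbb Q}\big(\hat r_j\ge s/\sqrt N-|Z_j^{(l+1)}|\big)+lk/n.$$

Let $s\to\infty$. ∎

*Proof of (ii).* For the upper bound, take $\eta=\max\{K/(r^2\sqrt l),\sqrt{K/l}\}$. Then $\eta\to0$ and $\alpha'\to\alpha$. Apply Lemma 1 and (7) to the minorant $(1-|y|^2/r^2)w(y)$ of $\mathbb 1_{D_r}$. With probability tending to one, all $\nu\in\mathcal P$ satisfy

$$\nu(D_r)\ge1-\frac1L-\frac1{r^2}-3\delta\Big(1+\frac L{r^2}\Big)=1-o(1).$$

For the lower bound we may assume $r\ge1$. Let $\nu=\mathcal{CN}(0,Cr^2)$, where $C\ge1$ is chosen so that $\nu(D_r^c)=e^{-1/C}>\alpha$. Then $\nu^\kappa=\mathcal{CN}(0,1+u)$ with $u=\kappa(Cr^2-1)$. Its divergence from $\mathsf G$ is $u-\log(1+u)\le u^2/2$, and $lu^2\to0$. Apply Lemma 3 as in Theorem 3(b). ∎

*Proof of (iii).* Under $\mathsf G$ we have $\mathbb E|Y|^{2a}=a!$. Take any law of $|Y|$ with these moments for $a\le d$. By Richter's theorem, it can be made finitely supported while preserving a given tail probability. Attaching a uniform phase then matches all Gaussian moments of degree at most $2d+1$. Hence $\rho_{2d}(\mathsf G,\cdot)=\rho_{2d+1}(\mathsf G,\cdot)$. Now apply Theorem 3(a) with $p=2d$ and Theorem 3(b) with $p=2d+1$.

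The two explicit formulas are upper bounds by the inequalities of Markov and Cantelli, applied to $|Y|^2$. For sharpness let $\beta\downarrow\alpha$ in the following laws of $|Y|^2$. For $d=1$, put mass $\beta$ at $1/\beta$ and the rest at $0$. For $d=2$, put mass $\beta$ at $1+\sqrt{(1-\beta)/\beta}$ and the rest at $1-\sqrt{\beta/(1-\beta)}$, which is nonnegative for $\beta\le1/2$. ∎

Part (iv) needs two estimates that are uniform in the number of moments.

**Lemma 5.** *If $L\ge1$, $d\ge2$ and $\|\varphi_\nu-\varphi_{\mathsf G}\|_L\le(2L)^{-d}$, then $|\nu(D_r)-\mathsf G(D_r)|\le Ce^{r^2}/\sqrt d$ for all $r$, with an absolute constant $C$.*

*Proof.* Define a symmetric measure on $\mathbb R$ by

$$\int f\,d\tilde\nu=\int\tfrac12\big(f(|y|)+f(-|y|)\big)w(y)\,d\nu(y),$$

and define $\tilde{\mathsf G}$ likewise. The latter has mass at least $1/2$, density at most $1$, and $2a$th moment at most $a!$. By (7), the $2a$th moments of the two measures differ by at most $2^{-d}a!$ for $0\le a\le d$.

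Expand the cosine with remainder of order $2d$, and use $a!/(2a)!\le1/(2^aa!)$. For $|t|\le t_0=\sqrt{d/2}$, the Fourier transforms differ by at most

$$2^{-d}e^{t^2/2}+2\frac{(t^2/2)^d}{d!}\le3\,(0.7)^d .$$

Both masses are at least $1/4$, and they differ by at most $2^{-d}$. After normalization, the characteristic functions $f_1,f_2$ therefore differ by at most $C(0.7)^d$. They also differ by at most $Ct^2$, because both laws are symmetric with bounded variance. Taking the geometric mean gives $|f_1(t)-f_2(t)|\le C|t|(0.7)^{d/2}$.

Esseen's inequality [23, XVI.3] bounds the uniform distance between the two distribution functions by

$$\frac1\pi\int_{-t_0}^{t_0}\frac{|f_1(t)-f_2(t)|}{|t|}\,dt+\frac{24g_0}{\pi t_0},$$

where $g_0$ bounds the density of one of the laws. With $g_0=2$, this is at most $C/\sqrt d$. Undoing the normalization, $\tilde\nu$ and $\tilde{\mathsf G}$ differ by at most $C/\sqrt d$ on every interval.

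Finally, $\nu(D_r)=\int\mathbb 1_{[-r,r]}(s)e^{s^2/L}d\tilde\nu(s)$, and likewise for $\mathsf G$. The integrand has total variation at most $4e^{r^2}$, so integration by parts gives the claim. ∎

**Lemma 6.** *There is $c>0$, depending only on $\alpha$, such that for all large $d$ there is a radial function $h$ with $|h|\le1$ that is orthogonal in $L^2(\mathsf G)$ to all polynomials of degree at most $2d+1$ and satisfies*

$$\int_{|y|>r_\alpha}h\,d\mathsf G\ge c/\sqrt d .$$

*Proof.* Let $H$ be the Hermite polynomial of degree $2d+4$ for the weight $e^{-u^2}$. Put $\psi(u)=H(u)e^{-u^2/2}/H(0)$ and $\lambda=\sqrt{4d+9}$. Then $\psi(0)=1$, $\psi'(0)=0$, and

$$\psi''+\lambda^2\psi=u^2\psi,\qquad \|\psi\|_{L^2(\mathbb R)}^2=\sqrt\pi\,2^{2d+4}\Big/\binom{2d+4}{d+2}\le C\lambda .$$

Variation of constants gives

$$\psi(u)=\cos\lambda u+\frac1\lambda\int_0^u\sin(\lambda(u-s))\,s^2\psi(s)\,ds.$$

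By Cauchy–Schwarz, for $u\ge0$,

$$|\psi(u)|\le1+Cu^{5/2},\qquad|\psi'(u)+\lambda\sin\lambda u|\le C\lambda^{1/2}u^{5/2}. \tag{8}$$

For large $d$ we can choose $\theta\in[2,3]$ with $\sin(\lambda\theta r_\alpha)=-1$. Let $f(u)=u^2e^{-u^2/2}$. Under $\mathsf G$, the modulus $s=|y|$ has density $2se^{-s^2}$. Define $h$ by

$$2se^{-s^2}h(y)=c_1f(\theta s)\psi(\theta s).$$

By (8), $|h|\le Cc_1s(1+s^{5/2})e^{-s^2}\le1$ for a small absolute constant $c_1$.

For $a\le d$, the integral $\int|y|^{2a}h\,d\mathsf G$ is a multiple of $\int_{\mathbb R}u^{2a+2}H(u)e^{-u^2}du=0$. Since $h$ is radial, this gives the claimed orthogonality.

Put $u_0=\theta r_\alpha$. The differential equation, two integrations by parts and (8) give

$$\lambda^2\int_{u_0}^\infty f\psi=f(u_0)\psi'(u_0)-f'(u_0)\psi(u_0)+\int_{u_0}^\infty(u^2f-f'')\psi=\lambda f(u_0)+O(\lambda^{1/2}).$$

Since $f$ is bounded below on $[2r_\alpha,3r_\alpha]$, the tail integral of $h$ is at least $c/\lambda$. ∎

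*Proof of (iv).* By (1), $K$ is bounded away from $1$ and $\log(1/\kappa)\asymp\log K$. In particular, $l^{-1/4}=o(\Delta)$.

For the upper bound, $\delta=\sqrt{56}\,l^{-1/4}$, and $l\ge K^4$ gives $\alpha'\ge\alpha-13l^{-1/4}$. Take

$$d=\Big\lfloor\frac{\log(1/(3\delta))}{\log(1024K)}\Big\rfloor.$$

If $l\ge K^C$ with $C$ large, then $d$ is large and $d\asymp\Delta^{-2}$. The event of Lemma 1 has probability at least $1-2l^{-1/2}$. On it $L\le512K$, so $3\delta\le(2L)^{-d}$. Lemma 5 gives

$$\nu(D_r^c)\le e^{-r^2}+C_1\Delta\qquad(\nu\in\mathcal P,\ r\le r_\alpha+1).$$

For $r=r_\alpha+C_2\Delta$ with $C_2$ large, the right side is at most $\alpha'$. Increasing $C$ ensures $C_2\Delta\le1$. Hence $\hat r_j\le r_\alpha+C_2\Delta$.

For the lower bound, take $d=\lceil\log l/\log(1/\kappa)\rceil\asymp\Delta^{-2}$, and let $d\nu=(1+h)\,d\mathsf G$ with $h$ from Lemma 6. The density of $|Y|$ under $\nu$ is at most $2$. So for a small $c$ and $r=r_\alpha+c\Delta$,

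$$\nu(D_r^c)\ge\alpha+c\Delta. \tag{9}$$

Passing from $\nu$ to $\nu^\kappa$ applies the Ornstein–Uhlenbeck operator to the density $1+h$. This operator multiplies the Hermite component of degree $a$ by $\kappa^{a/2}$. Therefore

$$\mathrm{KL}(\nu^\kappa\|\mathsf G)\le\chi^2(\nu^\kappa\|\mathsf G)\le\kappa^{2d+2}\le l^{-2}.$$

By Lemma 3, the observations under $\mathbb Q_\nu$ and $\mathbb Q_{\mathsf G}$ are within $l^{-1/2}$ in total variation.

By (9), validity forces $\mathbb P_\nu(\hat r_j\le r)\le\alpha/(\alpha+c\Delta)\le1-c\Delta$. Conditional coverage with probability $1-\eta$ forces $\mathbb P_\nu(\hat r_j\le r)\le\eta$. Transferring these bounds to $\mathbb Q_{\mathsf G}$ and decreasing $c$ proves both claims. ∎
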